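# Short Comparison Proofs for Persistent Monitoring of Targets with Uncertain States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the persistent monitoring model of Pinto, Andersson, Hendrickx and Cassandras, in which mobile agents estimate the linear stochastic states of fixed targets. Their main result concerns periodic trajectories. If a target is detectable, has positive definite process noise and is visited in each period, its error covariance converges to a unique stabilizing limit cycle, whose gradient is obtained from a Lyapunov equation. We give a short proof that quotes no result on Riccati equations. An explicit filter gain yields the limit cycle, and two scalar multiples of that cycle squeeze every covariance at an explicit exponential rate. The gradient exists wherever the period and the sensing signal, viewed as an $L^1$ function, are differentiable in the parameter. For agents on a line with bounded speed, separated sensing regions and no control penalty, we also give a short proof that dwelling and moving at full speed suffice.

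## I. Introduction

In persistent monitoring, a few mobile agents repeatedly visit a set of targets to keep the uncertainty about their states small. In the model of Pinto et al. [1], this uncertainty is the covariance of a Kalman-Bucy filter, and the agents affect it through a scalar sensing signal. The main result of [1] (Props. 2 and 3, completed by Prop. 5) makes infinite horizon planning possible. Under detectability and positive definite process noise, the covariance of a periodically visited target settles on a limit cycle, and the gradient of this cycle can be computed over a single period.

The proof in [1] has three separate parts. Convergence is obtained, following [2], from a modal test for periodic detectability and a theorem of De Nicolao [3], so this part rests on the general theory of periodic Riccati equations [4]. The gradient formula uses Kronecker products and a Lyapunov function built from the inverse covariance. Existence of the gradient is argued under an additional integrability assumption on the candidate derivative.

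Other routes to convergence are known. Ye, Zeng and Zhang [5] recently derived exponential convergence by decoupling the associated Hamiltonian system, with the stabilizing periodic solution taken from the classical theory. Bougerol [6] proved contraction of discrete Riccati maps in a Riemannian metric. The work closest to our convergence argument is that of Gaubert and Qu [7], who obtain contraction rates in Thompson's metric by comparing solutions with scalar multiples of other solutions, using a flow invariance theorem. These works allow more general coefficients than we do. To apply them to monitoring, one must still show that an arbitrarily short visit in each period keeps the covariance bounded.

The proof given here reduces the existence and attractivity of the limit cycle to two computations. The first, (6), is a closed-form stabilizing gain, which replaces the theory of periodic detectability. The second, (9), is a factorization that gives global convergence, uniqueness and a rate together. It needs no metric and no Hamiltonian system. The implicit function theorem then gives both the existence of the gradient and its formula. We also shorten the proof of the other structural result of [1] (Prop. 4), on isolated targets in one dimension with bounded speed.

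The underlying tools are classical, and our contribution is the short route through them. The comparison lemma is standard [8], and we include its proof. Bounding a Riccati solution with a suboptimal gain and taking a monotone limit goes back at least to Wonham [9], and stabilization by Gramians to Kleinman [10]. The idea of comparing with scalar multiples is that of [7]. Delchamps [11] applied the implicit function theorem to the algebraic Riccati equation. The idea of approaching a target, dwelling and leaving just in time is from [1].

Section II recalls the model. Section III proves the main result, and Section IV treats the one-dimensional problem. Section V concludes, and the Appendix covers singular process noise.

## II. Problem Formulation

Target $i\in\{1,\dots,M\}$ is located at $x_i$ and has state dynamics $\dot\phi_i=A_i\phi_i+w_i$. Agent $j\in\{1,\dots,N\}$ moves according to $\dot s_j=u_j$ and measures $\gamma_{i,j}(s_j-x_i)H_i\phi_i+v_{i,j}$. The noises $w_i$ and $v_{i,j}$ are white and independent, with intensities $Q_i\succeq0$ and $R_i\succ0$. The concrete sensing model of [1] is

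$$\gamma_{i,j}^2(y)=\max\{0,\ 1-\|y\|/r_{i,j}\}.\tag{1}$$

Put $G_i=H_i'R_i^{-1}H_i$ and $\eta_i(t)=\sum_j\gamma_{i,j}^2(s_j(t)-x_i)$. We omit the index $i$ when discussing a single target. The Kalman-Bucy covariance satisfies

$$\dot\Omega=A\Omega+\Omega A'+Q-\eta\,\Omega G\Omega,\qquad \Omega(0)\succeq0.\tag{2}$$

We allow any locally integrable signal $\eta\ge0$. Solutions are absolutely continuous, and differential relations hold almost everywhere.

A $T$-periodic matrix function is *stable* if its transition matrix over $[0,T]$ has spectral radius less than one. A periodic solution $\bar\Omega$ of (2) is *stabilizing* if $A-\eta\bar\Omega G$ is stable.

## III. Steady State Analysis

### A. Comparison of Covariances

We begin with the linear equation

$$\dot X=BX+XB'+C,\tag{3}$$

where $B$ and $C=C'$ are locally integrable. If $\Phi$ is the transition matrix of $B$, differentiation verifies that

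$$X(t)=\Phi(t,0)X(0)\Phi(t,0)'+\int_0^t\Phi(t,s)C(s)\Phi(t,s)'\,ds.\tag{4}$$

**Lemma 1.** *If $B$ and $C$ are $T$-periodic and $B$ is stable, then (3) has exactly one $T$-periodic solution. It is symmetric, and it is positive semidefinite if $C\succeq0$.*

*Proof.* Let $E=\Phi(T,0)$ and let $Z$ be the integral in (4) at $t=T$. The solution is periodic exactly when $\Lambda=X(0)$ satisfies $\Lambda=E\Lambda E'+Z$. Since $E^k\to0$ geometrically, iterating this equation shows that its unique solution is $\sum_{k\ge0}E^kZ(E')^k$. The remaining claims follow from this series and (4). ∎

For a symmetric, absolutely continuous $X$, define its residual in (2) by

$$\mathcal R(X)=\dot X-AX-XA'-Q+\eta XGX.\tag{5}$$

**Lemma 2.** *If $X(0)\preceq Y(0)$ and $\mathcal R(X)\preceq\mathcal R(Y)$ on $[0,t]$, then $X(t)\preceq Y(t)$.*

*Proof.* The difference $Y-X$ satisfies (3) with $B=A-\frac{\eta}{2}(X+Y)G$ and $C=\mathcal R(Y)-\mathcal R(X)$. Both terms in (4) are positive semidefinite. ∎

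In particular, a solution of (2) stays between $0$ and the solution of $\dot X=AX+XA'+Q$ with the same initial value. It therefore exists for all $t\ge0$.

### B. Convergence to a Limit Cycle

We call the target *visited* if $\eta$ is $T$-periodic and $\int_0^T\eta>0$. This includes the condition in [1] that $\eta$ be positive on an interval. We use the two standing assumptions of that paper.

**Assumption 1.** *The pair $(A,H)$ is detectable. That is, $A$ is Hurwitz on its invariant subspace $\mathcal N=\{x: He^{At}x=0\text{ for all }t\}$.*

**Assumption 2.** *$Q\succ0$.*

The second assumption in [1] also requires $\Omega(0)\succ0$, which we do not need. Detectability enters only through the next lemma.

**Lemma 3.** *If Assumption 1 holds and the target is visited, there is a $T$-periodic $U\succeq0$ with $\mathcal R(U)\succeq0$.*

*Proof.* Let $W(t)=\int_0^t\eta(s)e^{A's}Ge^{As}\,ds$. For $\kappa>0$ and $t\in[0,T]$, set

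$$\Psi(t)=e^{At}\big(I+\kappa W(t)\big)^{-1},\qquad K(t)=\kappa\,\Psi(t)e^{A't}.\tag{6}$$

Then $K$ is symmetric, $\Psi(0)=I$, and differentiation gives $\dot\Psi=(A-\eta KG)\Psi$.

If $W(T)x=0$, the analytic function $He^{As}x$ vanishes on a set of positive measure, and hence identically. The converse is clear, so $\ker W(T)=\mathcal N$. Diagonalizing $W(T)$ now shows that

$$\Psi(T)\to e^{AT}\Pi\quad\text{as }\kappa\to\infty,$$

where $\Pi$ is the orthogonal projection onto $\mathcal N$. The limit vanishes on $\mathcal N^\perp$ and acts as $e^{AT}$ on $\mathcal N$, so its spectral radius is less than one. Fix $\kappa$ large enough that the same is true of $\Psi(T)$.

Extend $K$ periodically from $[0,T)$. Then $B=A-\eta KG$ is stable. Let $U\succeq0$ be the periodic solution given by Lemma 1 for $C=Q+\eta KGK$. Substitution in (5) yields

$$\mathcal R(U)=\eta\,(U-K)G(U-K)\succeq0.\qquad∎$$

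Intuitively, $K$ is the covariance computed by a filter that ignores process noise and resets its covariance to $\kappa I$ in every period. For large $\kappa$, one period removes almost all of the observable initial error, and the unobservable error decays by itself.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let the target be visited. Then (2) has exactly one $T$-periodic solution $\bar\Omega\succeq0$. It is positive definite and stabilizing. Every solution of (2) satisfies*

$$(1-e^{-\alpha t})\,\bar\Omega(t)\preceq\Omega(t)\preceq(1+\mu e^{-\alpha t})\,\bar\Omega(t),\qquad t\ge0,\tag{7}$$

*where $\alpha=\lambda_{\min}(Q)/\max_t\|\bar\Omega(t)\|_2>0$ and $\mu\ge0$ is any number such that $\Omega(0)\preceq(1+\mu)\bar\Omega(0)$.*

*Proof.* *Existence.* The period map $\mathcal P:\Omega(0)\mapsto\Omega(T)$ is continuous. By Lemma 2 it preserves order, and $\mathcal P(U(0))\preceq U(T)=U(0)$ for the function $U$ of Lemma 3. The positive semidefinite matrices $\mathcal P^k(U(0))$ therefore decrease to a fixed point of $\mathcal P$. This is the initial value of a periodic solution $\bar\Omega\succeq0$.

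*Stability.* The function $\bar\Omega$ satisfies (3) with $B=A-\eta\bar\Omega G$ and $C=Q+\eta\bar\Omega G\bar\Omega\succ0$. By (4),

$$\bar\Omega(t)\succ\Phi(t,0)\bar\Omega(0)\Phi(t,0)'\succeq0,\qquad t>0.\tag{8}$$

Thus $\bar\Omega\succ0$, also at $t=0$ by periodicity. If $\Phi(T,0)'v=\lambda v$ with $v\neq0$, then (8) at $t=T$ gives $(1-|\lambda|^2)\,v^*\bar\Omega(0)v>0$. Hence $|\lambda|<1$.

*Convergence.* Let $c(t)\ge0$ be a scalar function with $\dot c=-\alpha(c-1)$. Using (2) for $\bar\Omega$, we find

$$\mathcal R(c\bar\Omega)=(c-1)\big[\,Q-\alpha\bar\Omega+c\,\eta\,\bar\Omega G\bar\Omega\,\big].\tag{9}$$

The bracket is positive semidefinite by the choice of $\alpha$. Hence $\mathcal R(c\bar\Omega)\preceq0$ for $c=1-e^{-\alpha t}$, and $\mathcal R(c\bar\Omega)\succeq0$ for $c=1+\mu e^{-\alpha t}$. Since (7) holds at $t=0$, Lemma 2 gives it for all $t$.

*Uniqueness.* By (7), $\Omega-\bar\Omega\to0$. If $\Omega$ is $T$-periodic, this forces $\Omega=\bar\Omega$. ∎

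This proves [1, Prop. 2] and adds a rate. In particular, the long-run average of $\operatorname{tr}\Omega$ equals the average of $\operatorname{tr}\bar\Omega$ over one period.

The statement of [1, Prop. 2] names only the first of the two standing assumptions, but some condition on $Q$ is necessary. For $A=Q=0$ and $G=\eta=1$, the only periodic solution is $0$, which is not stabilizing. The Appendix proves that convergence from positive definite initial values holds under Assumption 1 alone.

### C. Gradients of the Limit Cycle

Let the trajectory depend on a parameter $\theta$ in an open interval, with any other parameters held fixed. We use the normalized time $q=t/T\in[0,1]$, and a dot now denotes $d/dq$. The limit cycle satisfies

$$\dot{\bar\Omega}=T\big(A\bar\Omega+\bar\Omega A'+Q-\eta\bar\Omega G\bar\Omega\big),\qquad\bar\Omega(0)=\bar\Omega(1).\tag{10}$$

Write $T_\theta$ and $\eta_\theta$ for the derivatives with respect to $\theta$, and put

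$$F=T(A-\eta\bar\Omega G),\qquad S=\frac{T_\theta}{T}\dot{\bar\Omega}-T\eta_\theta\,\bar\Omega G\bar\Omega .$$

As in [1], define two auxiliary functions by

$$\begin{aligned}\dot\Sigma_H&=F\Sigma_H,&\Sigma_H(0)&=I,\\ \dot\Sigma_{ZI}&=F\Sigma_{ZI}+\Sigma_{ZI}F'+S,&\Sigma_{ZI}(0)&=0.\end{aligned}$$

**Proposition 2.** *Let Assumptions 1 and 2 hold and let the target be visited for every $\theta$ in the interval.*

*(a) Whatever the value of $\Sigma_{ZI}(1)$, there is a unique solution $\Lambda$ of*

$$\Lambda=\Sigma_H(1)\Lambda\Sigma_H(1)'+\Sigma_{ZI}(1).\tag{11}$$

*(b) At every $\theta$ where the map $\theta\mapsto(T,\eta)\in\mathbb R\times L^1[0,1]$ is differentiable, the derivative of $\bar\Omega(q)$ exists for all $q$, and*

$$\frac{\partial\bar\Omega(q)}{\partial\theta}=\Sigma_H(q)\Lambda\Sigma_H(q)'+\Sigma_{ZI}(q).\tag{12}$$

*(c) If $T$ and each $\eta(q)$ are locally absolutely continuous in $\theta$, and $\eta_\theta$ is locally integrable in $(q,\theta)$, then (b) applies at almost every $\theta$.*

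*Proof.* By Proposition 1, $F$ is stable. The series in the proof of Lemma 1 gives (a).

For (b), let $\mathcal X$ be the Banach space of symmetric, absolutely continuous functions on $[0,1]$ with $X(0)=X(1)$, normed by $\|X\|_\infty+\|\dot X\|_{L^1}$. The map

$$(X,T,\eta)\mapsto\dot X-T(AX+XA'+Q-\eta XGX)$$

sends $\mathcal X\times\mathbb R\times L^1$ into the symmetric $L^1$ functions. It is a sum of bounded multilinear maps, so it is smooth. Its derivative in $X$ at $\bar\Omega$ is $\Sigma\mapsto\dot\Sigma-F\Sigma-\Sigma F'$. By Lemma 1 this is a bounded bijection, and hence an isomorphism.

The implicit function theorem gives a solution of (10) that depends smoothly on $(T,\eta)$ near the given values. This solution stays positive definite by continuity, so for nearby $\theta$ it is the limit cycle of Proposition 1. By the chain rule, $\Sigma=\partial\bar\Omega/\partial\theta$ exists in $\mathcal X$ and satisfies $\dot\Sigma=F\Sigma+\Sigma F'+S$. Formula (4) gives (12) with $\Lambda=\Sigma(0)$, and the condition $\Sigma(1)=\Sigma(0)$ is (11).

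For (c), Fubini's theorem shows that $\theta\mapsto\eta$ is an indefinite Bochner integral of $\theta\mapsto\eta_\theta\in L^1$. By Lebesgue's differentiation theorem [12, Ch. II], such an integral is differentiable almost everywhere, with the integrand as its derivative. The same holds for $T$. ∎

This proves [1, Props. 3 and 5] without assuming Riemann integrability of the candidate derivative. Our formulas correct the sign of the $\eta_\theta$ term in [1, (24), (26)] and the placement of the transposes in [1, (28)].

The regularity required of $\eta$ is automatic for the sensing model (1) with either parameterization of [1], namely movement and dwelling times or Fourier curves. In both cases $T$ is itself a parameter, and $\eta(q)$ is locally Lipschitz in $\theta$, uniformly in $q$. Thus (c) applies. Moreover, dominated convergence shows that (b) applies at every $\theta$ where $\eta_\theta(q)$ exists for almost all $q$, that is, wherever the equation for $\Sigma_{ZI}$ is defined.

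For general signals, regularity of this kind is used tacitly in [1] and cannot be dropped. Take $A=0$ and $Q=G=T=1$, and let $\eta$ be the indicator function of $[0,\theta]$. The pointwise derivative $\eta_\theta$ vanishes almost everywhere. Yet $\bar\Omega$ depends on $\theta$, because (10) gives $\int_0^\theta\bar\Omega^2\,dq=1$.

## IV. Structure of Trajectories in 1-D with Speed Bounds

We return to the original time variable and place the agents and $M\ge2$ targets on a line. The controls satisfy $|u_j|\le1$, and the cost, which has no control penalty, is

$$J=\frac1{t_f}\int_0^{t_f}\sum_{i=1}^M\operatorname{tr}\Omega_i(t)\,dt .$$

Suppose that each $\gamma_{i,j}^2$ is a nonincreasing function of distance and vanishes beyond a common radius $r>0$. For (1), take $r=\max_{i,j}r_{i,j}$. The targets are *isolated* if

$$d_{\min}=\min_{i\ne k}|x_i-x_k|-2r>0 .$$

**Proposition 3.** *In this setting, suppose that the targets are isolated. For every policy on $[0,t_f]$ there is a policy with values in $\{-1,0,1\}$, the same initial and final positions, and at most $2t_f/d_{\min}+2$ switches per agent, whose cost is no larger.*

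*Proof.* Fix an agent with path $s$, and let $V_i=[x_i-r,x_i+r]$. Set $t_0=0$, and let $V_{y_0}$ be the first of these intervals that $s$ meets (any of them if it meets none). Inductively, let $t_{p+1}$ be the first time after $t_p$ at which $s$ belongs to some $V_i$ with $i\ne y_p$, and call that index $y_{p+1}$. Each step crosses a gap of length at least $d_{\min}$ and ends strictly between $x_{y_p}$ and $x_{y_{p+1}}$. The construction therefore stops at some $t_n$ with $n\le t_f/d_{\min}$. Put $t_{n+1}=t_f$.

On a segment $[a,b]=[t_p,t_{p+1}]$, take $x_{y_p}$ as the origin and define

$$\delta(t)=\max\big\{|s(a)|-(t-a),\ 0,\ |s(b)|-(b-t)\big\}.$$

The speed bound gives $\delta\le|s|$, with equality at $a$ and $b$. Let $\tilde s=\pm\delta$, with the sign of $s(a)$ before the first zero of $\delta$ and the sign of $s(b)$ after it. If $\delta$ has no zero, then neither has $s$, and the two signs agree. Thus $\tilde s$ is continuous and agrees with $s$ at $a$ and $b$.

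The velocity of $\tilde s$ equals $-\operatorname{sgn}s(a)$, $0$ and $\operatorname{sgn}s(b)$ on three consecutive, possibly empty, subintervals. At a junction of two segments the agent is strictly between their two targets, so the third velocity of one segment equals the first velocity of the next. The $3(n+1)$ subintervals thus merge into at most $2n+3$, which gives at most $2n+2$ switches.

On $[a,b)$ the original path senses no target other than $y_p$, and the new path is at least as close to $y_p$. Modifying every agent in this way gives $\tilde\eta_i\ge\eta_i$ for all $i$. The residual (5) of $\Omega_i$, computed with $\tilde\eta_i$, is $(\tilde\eta_i-\eta_i)\Omega_iG_i\Omega_i\succeq0$. Lemma 2 gives $\tilde\Omega_i\preceq\Omega_i$, and taking traces completes the proof. ∎

This proves [1, Prop. 4], where the bound is $2t_f/d_{\min}+4$. Lemma 2 takes the place of the argument with differentiable eigenvalues used there. Since the endpoints are preserved, the construction can be repeated in each period of a periodic trajectory. If all targets are visited and Assumptions 1 and 2 hold, Proposition 1 carries the inequality over to the steady state cost.

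## V. Conclusion and Future Work

For a detectable, periodically visited target with positive definite process noise, we obtained the limit cycle and its exponential attractivity from a comparison lemma, an explicit gain and a factorization. The implicit function theorem gave the gradient wherever the period and the sensing signal are differentiable in $\mathbb R\times L^1$. The same comparison lemma gave the structure of one-dimensional trajectories for isolated targets.

The rate in (7) need not be sharp, because it discards the last term in the bracket of (9). Using that term to quantify the benefit of longer visits is a natural next step. Another is the case of overlapping sensing regions, which Proposition 3 does not cover.

## Appendix: Convergence with Singular Process Noise

This appendix is not used above. It proves the convergence statement that [1] takes from [3], without Assumption 2. The Lyapunov function and the difference formula below are classical [13], [14]. A related stability result in discrete time is given in [15].

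**Proposition 4.** *Let Assumption 1 hold, let $Q\succeq0$ and let the target be visited. Then (2) has a $T$-periodic solution $\bar\Omega\succeq0$ such that $\Omega-\bar\Omega\to0$ whenever $\Omega(0)\succ0$. Any stabilizing $T$-periodic solution equals $\bar\Omega$.*

*Proof.* Let $U\succ0$ be the limit cycle given by Proposition 1 with $Q+I$ in place of $Q$. For constants $c\ge1$,

$$\mathcal R(cU)=cI+(c-1)(Q+c\,\eta\,UGU)\succeq0 .$$

By Lemma 2, every solution of (2) is bounded. The existence step of Proposition 1, together with continuous dependence on the initial value, shows that the solution $Y$ with $Y(0)=U(0)$ approaches a periodic solution $\bar\Omega\succeq0$.

For a solution $\Omega$, let $\Phi_\Omega(t)$ be the transition matrix of $A-\eta\Omega G$ from time $0$. We claim that $\Phi_\Omega(t)\to0$ if $\Omega(0)\succ0$. As in (8), we have $\Omega\succeq\Phi_\Omega\Omega(0)\Phi_\Omega'\succ0$. Along a solution of $\dot x=(A-\eta\Omega G)x$,

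$$\frac{d}{dt}\,x'\Omega^{-1}x=-\eta\,x'Gx-x'\Omega^{-1}Q\Omega^{-1}x .$$

Hence $\int_0^\infty\eta\|Gx\|^2<\infty$, and the Cauchy-Schwarz inequality gives $\int_{kT}^{(k+1)T}\eta\|Gx\|\to0$. Now write

$$\dot x=(A-\eta UG)x+\eta(U-\Omega)Gx .$$

The matrix $A-\eta UG$ is stable and $U-\Omega$ is bounded. Therefore $x((k+1)T)=Ex(kT)+o(1)$, where $E$ has spectral radius less than one. It follows that $x(kT)\to0$, and then that $x(t)\to0$, which proves the claim.

Finally, $D=\Omega-Y$ satisfies $\dot D=(A-\eta\Omega G)D+D(A-\eta YG)'$, so

$$\Omega(t)-Y(t)=\Phi_\Omega(t)\big(\Omega(0)-Y(0)\big)\Phi_Y(t)'.$$

The right-hand side tends to zero if $\Omega(0)\succ0$, and also if $\Omega$ is a stabilizing periodic solution. In both cases $\Omega-\bar\Omega\to0$, and in the second case periodicity gives $\Omega=\bar\Omega$. ∎
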